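\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newcommand\Reals{\mathbb{R}}
\newcommand\Complex{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bC{\mathbf{C}}
\newcommand\bH{\mathbf{H}}
\newcommand\bI{\mathbf{I}}
\newcommand\bK{\mathbf{K}}
\newcommand\bM{\mathbf{M}}
\newcommand\bP{\mathbf{P}}
\newcommand\bU{\mathbf{U}}
\newcommand\bW{\mathbf{W}}
\newcommand\bX{\mathbf{X}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bq{\mathbf{q}}
\newcommand\bv{\mathbf{v}}
\newcommand\bz{\mathbf{z}}
\newcommand\hZ{\widehat{\mathbf{Z}}}
\newcommand\hd{\widehat{\mathbf{d}}}
\newcommand\zeros{\mathbf{0}}
\newcommand\sJ{\mathsf{J}}
\newcommand\sL{\mathsf{L}}
\newcommand\tT{^{\mathsf{T}}}
\newcommand\tH{^{\mathsf{H}}}
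\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}

\title{Duality for Majorizer Design:\\ A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorize-minimize algorithms often replace a Hessian by a structured matrix
that dominates it. McGaffin and Fessler design such matrices by maximizing a
quartic function of one vector. Their main theorem asserts that this dual
problem has no duality gap and determines the optimal majorizer. We show that
the theorem is false, even for diagonal majorizers of real positive definite
matrices. It becomes true, under all of the original hypotheses, when the
vector is replaced by a matrix with enough columns. We prove this from two
algebraic identities, without separating hyperplanes or Lagrange multiplier
theorems, and we find the exact number of columns needed. For diagonal weights,
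averaging one of the identities shows that every local maximizer with $r$
complex columns yields a majorizer after scaling by $1+1/r$. For $r=1$ this
lowers the original factor of $3$ to $2$, which is optimal.
\end{abstract}

\section{Introduction}

A Hermitian matrix $\bM$ is a majorizer of a Hermitian matrix $\bH$, written
$\bM\succeq\bH$, if $\bM-\bH$ is positive semidefinite. Majorize-minimize
algorithms benefit from majorizers that are both tight and cheap to apply.
Semidefinite programming (SDP) can find them, but standard solvers store dense
matrices that are too large for imaging problems. McGaffin and
Fessler~\cite{mf} avoid this cost with a dual problem whose variable is a single
vector. Their main theorem, \cite[eqs.~(17)--(18)]{mf}, states that strong
duality holds and that a dual solution gives the optimal majorizer. They also
show that a local dual maximizer gives a majorizer after multiplication by $3$.

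The main theorem cannot be proved as stated: Section~\ref{sec,counter} gives a
counterexample that can be checked by hand. This paper instead gives a short
proof of a corrected theorem, with the same hypotheses and a dual variable that
has several columns. The corrected theorem reduces to the original one for
every problem size at which the original is true. The scaling result
of~\cite{mf} survives, and we prove it with the best possible constant.

Conventionally, one would obtain the corrected duality from Slater's theorem
for conic programs~\cite{bv}, a factorization of the matrix
multiplier~\cite{bm}, and a rank bound. We claim no novelty for SDP duality
itself. Our route is more direct: at a dual maximizer, the fact that an extra
column cannot help \emph{is} the majorization constraint. Appending a column is
a known optimality test for factored semidefinite programs~\cite{bm}, and the
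closest argument is that of Journ\'ee et al.~\cite[Thm.~6 and Sec.~3.3]{jbas}.
They combine the test with the Karush--Kuhn--Tucker conditions; here it
supplies the primal solution by itself. We count columns by the rank reduction
argument of Barvinok~\cite{barvinok} and Pataki~\cite{pataki}, in its complex
form~\cite{hz,hp}.

Our scaling result refines the second-order argument of~\cite[App.~C]{mf}.
Averaging over random perturbations gives related $O(1/r)$ guarantees for
constrained semidefinite programs~\cite{mmmo,lmz}, and McRae~\cite{mcrae}
exploits a similar benefit of extra columns for the quartic cost of phase
retrieval. Our bound on the duality gap adapts the randomized rounding used for
the $\ell_p$ Grothendieck problem~\cite{kns,grsw}. These references are for
credit only; none of their results is assumed below.

The design problem is as follows. Let $\bH\in\Complex^{N\times N}$ be positive
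semidefinite, let $\bK\in\Complex^{K\times N}$ have full column rank, and let
$\bW\in\Reals^{K\times K}$ be symmetric positive definite. For
$\bd\in\Reals^K$ put
\begin{align}
    \bM(\bd)=\bK\tH\diag(\bd)\bK, \qquad
    \sJ(\bd)=\tfrac12\|\bd\|_\bW^2=\tfrac12\bd\tT\bW\bd .
\end{align}
We call $\bd$ feasible if $\bM(\bd)\succeq\bH$, and we seek
\begin{align}
    \label{primal}
    p=\inf\{\sJ(\bd):\bM(\bd)\succeq\bH\}.
\end{align}

\section{Methods}
\label{sec,methods}

For a matrix $\bZ\in\Complex^{N\times r}$ with columns $\bz_1,\dots,\bz_r$,
define
\begin{align}
    \bq(\bZ)=\sum_{j=1}^r|\bK\bz_j|^2, \qquad
    \bd_\bZ=\bW^{-1}\bq(\bZ), \qquad
    \bM_\bZ=\bM(\bd_\bZ),
\end{align}
where $|\cdot|^2$ acts entrywise. Thus $\bq(\bZ)$ is the diagonal of
$\bK\bZ\bZ\tH\bK\tH$. The dual problem with $r$ columns is
\begin{align}
    \label{dual}
    p_r=\max_{\bZ\in\Complex^{N\times r}}\sL(\bZ), \qquad\text{where}\qquad
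    \sL(\bZ)=\trace(\bZ\tH\bH\bZ)-\sJ(\bd_\bZ).
\end{align}
The maximum is attained. Indeed, the entries of $\bq(\bZ)$ sum to
$\|\bK\bZ\|_F^2$ and $\bK$ is injective, so $\sJ(\bd_\bZ)\ge c\|\bZ\|_F^4$ for
some $c>0$. The dual problem of~\cite{mf} is the case $r=1$. The theorem stated
there is that $p_1=p$ and that $\bd_\bz$ solves~\eqref{primal} for each
maximizer $\bz$.

Since $\trace(\bZ\tH\bM(\bd)\bZ)=\bd\tT\bW\bd_\bZ$, expanding squares gives two
identities. They hold for all $\bd$, $\bZ$, $\bv\in\Complex^N$ and
$t\in\Reals$:
\begin{align}
    \label{gap}
    \sJ(\bd)-\sL(\bZ)
    &=\tfrac12\|\bd-\bd_\bZ\|_\bW^2
      +\trace\bigl(\bZ\tH(\bM(\bd)-\bH)\bZ\bigr),\\
    \label{append}
    \sL([\bZ,\,t\bv])-\sL(\bZ)
    &=t^2\,\bv\tH(\bH-\bM_\bZ)\bv-t^4\sJ(\bd_\bv).
\end{align}
The first gives weak duality: $\sL(\bZ)\le p$ for every $\bZ$. Also, if $\bZ$
is a local maximizer of $\sL$, then
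$\sL(t\bZ)=t^2\trace(\bZ\tH\bH\bZ)-t^4\sJ(\bd_\bZ)$ is stationary at $t=1$, so
\begin{align}
    \label{ray}
    \trace(\bZ\tH\bH\bZ)=2\sJ(\bd_\bZ)
    \qquad\text{and}\qquad
    \sL(\bZ)=\sJ(\bd_\bZ).
\end{align}

Let $r_0=\min\{N,\lfloor\sqrt K\rfloor\}$. The corrected theorem has two parts:
\begin{itemize}
    \item \emph{Strong duality.} We have $p_r=p$ for every $r\ge r_0$. The
        proof is in Appendix~\ref{app,duality}.
    \item \emph{Recovery.} Problem~\eqref{primal} has a unique solution $\hd$.
        If $p_r=p$, then $\hd=\bW^{-1}\bq(\bZ)$ for every maximizer $\bZ$
        in~\eqref{dual}. If $p_r<p$, then $\bM_\bZ$ fails to majorize $\bH$ at
        every local or global maximizer. The proof is in
        Appendix~\ref{app,recover}.
\end{itemize}
Section~\ref{sec,columns} shows that $r_0$ cannot be lowered for any
$K\ge N$.

\subsection{When one column suffices}

We have $r_0=1$ exactly when $N=1$ or $K\le3$. These are therefore precisely
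the sizes at which the theorem of~\cite{mf} holds for all data.

That theorem also holds at every size when $\bK=\bI$ and $\bH$ has nonnegative
entries, by a standard observation (see~\cite{zhang}). Take $\hZ$ with
$\sL(\hZ)=p$, and let $z_k$ be the Euclidean norm of its $k$th row. Then
$\bq(\bz)=\bq(\hZ)$, and $|[\hZ\hZ\tH]_{kl}|\le z_kz_l$ by the Cauchy--Schwarz
inequality. Hence $\sL(\bz)\ge\sL(\hZ)$ and $p_1=p$. This covers the diagonal
design in~\cite[Sec.~III-A]{mf}.

\subsection{Ensuring majorization with few columns}
\label{sec,maj}

In a large problem one can store only a few columns, and an ascent method may
stop at a local maximizer. Suppose that $\bW$ is diagonal, as it is in the
introduction of~\cite{mf} and implicitly in the scaling formula there. Then the
following hold for every $r\ge1$:
\begin{itemize}
    \item \emph{Scaling.} Every local maximizer $\bZ$ of $\sL$ on
        $\Complex^{N\times r}$ satisfies
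        \begin{align}
            \label{scale}
            (1+1/r)\,\bM_\bZ\succeq\bH
            \qquad\text{and}\qquad
            \|\bd_\bZ\|_\bW\le\|\hd\|_\bW .
        \end{align}
        If $\bH$ and $\bK$ are real and $\bZ$ is a local maximizer on
        $\Reals^{N\times r}$, the same holds with the factor $1+2/r$. The proof
        is in Appendix~\ref{app,scale}.
    \item \emph{Size of the gap.} We have $p_r\le p\le(1+1/r)\,p_r$. The proof
        is in Appendix~\ref{app,round}.
\end{itemize}
So $(1+1/r)\bd_\bZ$ is feasible, and its norm is within a factor $1+1/r$ of the
optimum. For the dual problem of~\cite{mf} we obtain $2\bM_\bz\succeq\bH$ and
$p\le2p_1$. Since $\bM_\bz\succeq\zeros$, the original conclusion
$3\bM_\bz\succeq\bH$ follows. Note that steepest ascent with real data and a
real starting vector never leaves $\Reals^N$; in that setting the factor $3$
should be kept.

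\section{Examples}

\subsection{A diagonal design with a duality gap}
\label{sec,counter}

Let $N=K=6$ and $\bK=\bW=\bI$. Set
\begin{align}
    \bd_0=\begin{bmatrix}1\\1\\1\\2\\2\\2\end{bmatrix},\qquad
    \bZ_0=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&0\\0&1&1\\1&0&1\end{bmatrix},
    \qquad
    \bB=\begin{bmatrix}1&1&0&-1&0&0\\0&1&1&0&-1&0\\1&0&1&0&0&-1\end{bmatrix},
\end{align}
and $\bH=\diag(\bd_0)-\frac16\bB\tT\bB$. The eigenvalues of $\bB\bB\tT$ are
$5,2,2$, so $\bH\succeq\frac16\bI$. The vector $\bd_0$ is feasible,
and~\eqref{gap} reads
\begin{align}
    \label{six}
    \tfrac{15}{2}-\sL(\bZ)
    =\tfrac12\|\bd_0-\bq(\bZ)\|^2+\tfrac16\|\bB\bZ\|_F^2 .
\end{align}
The right side vanishes at $\bZ_0$, so $p=15/2$ by weak duality. If it vanished
at a vector $\bz\in\Complex^6$, we would have
\begin{align}
    |z_1|^2=|z_2|^2=|z_3|^2=1,\qquad
    |z_1+z_2|^2=|z_2+z_3|^2=|z_1+z_3|^2=2 .
\end{align}
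Then $z_1,z_2,z_3$ would be three mutually perpendicular unit vectors in the
plane, which is impossible. Since $p_1$ is attained, $p_1<p$. Strong duality as
stated in~\cite{mf} therefore fails. So does recovery: by~\eqref{ray}, a global
maximizer $\bz$ has $\sJ(\bd_\bz)=p_1<p$, so $\bd_\bz$ is not even feasible.

The faulty step is~\cite[eq.~(58)]{mf}. It takes the normal vector $\bW\hd$ of
the feasible set to be a multiple of the normal $|\bK\bz|^2$ of a single active
constraint. Here $\bW\hd=\bd_0$ is a sum of three such normals, one for each
column of $\bZ_0$, and it is not a multiple of any single one.

\subsection{The number of columns}
\label{sec,columns}

The same construction shows that $r_0$ columns are needed at every size
$K\ge N$. It uses vectors familiar from the study of extreme correlation
matrices~\cite{gpw,lt}. Let $s=r_0$. Let $\bA\in\Complex^{K\times s}$ have the
$s^2$ rows
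\begin{align}
    \label{rows}
    \be_j\tT\quad(1\le j\le s),\qquad
    (\be_j+\be_l)\tT,\ \ (\be_j+\mathrm{i}\be_l)\tT\quad(1\le j<l\le s),
\end{align}
followed by $K-s^2$ copies of $\be_1\tT$. The diagonal of $\bA\bX\bA\tH$
determines every entry of a Hermitian matrix $\bX$.

Choose $\bK\in\Complex^{K\times N}$ of full column rank whose range contains
that of $\bA$; if $K=N$, we may take $\bK=\bI$. Write $\bA=\bK\bZ_0$, and let
$\bW=\bI$ and $\bd_0=\bq(\bZ_0)$. The entries of $\bd_0$ are positive, so
$\bM(\bd_0)\succ\zeros$. Let $\bP$ be the orthogonal projector whose kernel is
the range of $\bZ_0$. Put $\bH=\bM(\bd_0)-\epsilon\bP$, with $\epsilon>0$ small
enough that $\bH\succ\zeros$. Then $\bd_0$ is feasible and
\begin{align}
    \sJ(\bd_0)-\sL(\bZ)=\tfrac12\|\bd_0-\bq(\bZ)\|^2+\epsilon\|\bP\bZ\|_F^2 .
\end{align}
This vanishes at $\bZ_0$, so $p=\sJ(\bd_0)$. If it vanishes at
$\bZ\in\Complex^{N\times r}$, then $\bZ=\bZ_0\bC$ for some
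$\bC\in\Complex^{s\times r}$, and $\bA\bC\bC\tH\bA\tH$ has the same diagonal as
$\bA\bA\tH$. This forces $\bC\bC\tH=\bI$, so $r\ge s$. Hence $p_r<p$ for all
$r<r_0$.

\subsection{The scale factor}

Both factors $1+1/r$ in Section~\ref{sec,maj} are optimal. To see this we use a
standard fourth-moment formula. If the entries of $\bm\omega$ are independent
uniform cube roots of unity, then
\begin{align}
    \label{moment}
    \E\,|\bm\omega\tT\ba|^2\,|\bm\omega\tT\bb|^2
    =\|\ba\|^2\|\bb\|^2+|\ba\tH\bb|^2-\sum_j|a_j|^2|b_j|^2 .
\end{align}
Indeed, $\E\,\omega_j\overline{\omega_k}\,\omega_l\overline{\omega_m}$ equals
$1$ if $(j,l)$ is $(k,m)$ or $(m,k)$, and it equals $0$ otherwise.

Let the rows of $\bK$ be the $3^N$ possible vectors $\bm\omega\tT$, each with
diagonal weight $W_{kk}=3^N$, and the $N$ vectors $\be_j\tT$, each with weight
$1$. By~\eqref{moment},
$\bv\tH\bM_\bz\bv=\|\bz\|^2\|\bv\|^2+|\bz\tH\bv|^2$. With $\bH=\bI$ and
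$\bX=\bZ\bZ\tH$ we get
\begin{align}
    \bM_\bZ=(\trace\bX)\bI+\bX,\qquad
    \sL(\bZ)=\trace\bX-\tfrac12(\trace\bX)^2-\tfrac12\trace(\bX^2).
\end{align}
Let $r\le N$. We have $\trace(\bX^2)\ge(\trace\bX)^2/r$, with equality exactly
for multiples of a rank-$r$ orthogonal projector $\bP$. Optimizing the multiple
shows that the maximizers are given by $\bX=\bP/(r+1)$. For these,
\begin{align}
    \bM_\bZ=\frac{r\bI+\bP}{r+1},\qquad
    p_r=\frac{r}{2(r+1)},\qquad
    p=p_N=\frac{N}{2(N+1)} .
\end{align}
When $r<N$, the smallest eigenvalue of $\bM_\bZ$ is $r/(r+1)$. The whole factor
in~\eqref{scale} is thus needed even at a global maximizer. Moreover,
$p/p_r\to1+1/r$ as $N\to\infty$.

For real vectors, the factor $3$ of~\cite{mf} is optimal. Let $\bK$ have rows
$(1,1)$ and $(1,-1)$, let $\bW=2\bI$, and let $\bH=\diag(1,h)$ with $0<h<3$.
Then $\sL(x,y)=x^2+hy^2-\frac12(x^4+6x^2y^2+y^4)$ has a strict local maximum at
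$\bz=(1,0)$, where $\bM_\bz=\bI$.

Finally, no scaling result holds for general nondiagonal $\bW$. Let
$\bK\in\Complex^{4\times2}$ have the rows~\eqref{rows} with $s=2$. The map from
Hermitian $\bX$ to the diagonal of $\bK\bX\bK\tH$ is a linear bijection onto
$\Reals^4$. Choose $\bW^{-1}$ to represent the inner product $\trace(\bX\bX')$
in these coordinates. Then
$\bv\tH\bM_\bz\bv=\bq(\bv)\tT\bW^{-1}\bq(\bz)=|\bz\tH\bv|^2$. So
$\bM_\bz=\bz\bz\tH$ is singular, and no multiple of it majorizes $\bI$.

\section{Conclusions and future work}

The one-vector dual of the majorizer design problem can have a duality gap. The
dual with $\min\{N,\lfloor\sqrt K\rfloor\}$ columns never does, and fewer
columns do not suffice in general. Strong duality, recovery and scaling all
come from the identities~\eqref{gap} and~\eqref{append}. For diagonal weights,
the strategy in~\cite{mf} of scaling a local maximizer remains sound, and it
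now comes with a bound on the cost of the resulting design.

Our scaling guarantee concerns exact local maximizers. We have not analyzed
finitely many ascent steps, nor tested whether extra columns speed up image
reconstruction. Both questions merit further study.

\appendices

\section{Strong duality}
\label{app,duality}

The value $\sL(\bZ)$ depends only on $\bZ\bZ\tH$, which has an $N\times N$
square root. So a maximizer on $\Complex^{N\times N}$ maximizes $\sL$ over
matrices with any number of columns. Let $\hZ$ be any such overall maximizer,
and put $\hd=\bd_{\hZ}$. At $\bZ=\hZ$ the left side of~\eqref{append} is
nonpositive. Dividing by $t^2$ and letting $t\to0$ gives $\bM(\hd)\succeq\bH$.
By feasibility, \eqref{ray} and weak duality,
\begin{align}
    p\le\sJ(\hd)=\sL(\hZ)\le p .
\end{align}
Thus $\hd$ solves~\eqref{primal} and $p_N=p$.

It remains to count columns. Choose the overall maximizer $\hZ$ to have the
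least possible rank $s\le N$. If $s=0$, then $p_r=p$ for all $r$. Otherwise, by
factoring $\hZ\hZ\tH$, we may assume that $\hZ$ has exactly $s$ columns.
By~\eqref{gap} we have $\trace(\hZ\tH(\bM(\hd)-\bH)\hZ)=0$, and since
$\bM(\hd)-\bH\succeq\zeros$, this gives $(\bM(\hd)-\bH)\hZ=\zeros$.

Suppose that $s^2>K$. The Hermitian $s\times s$ matrices form a real vector
space of dimension $s^2$, so there is a Hermitian $\bB\ne\zeros$ for which
$\bK\hZ\bB\hZ\tH\bK\tH$ has zero diagonal. Multiply $\bB$ by a real number so
that its largest eigenvalue is $1$. Then $\bZ=\hZ(\bI-\bB)^{1/2}$ has rank less
than $s$, and it satisfies $\bd_\bZ=\hd$ and $(\bM(\hd)-\bH)\bZ=\zeros$.
By~\eqref{gap}, $\sL(\bZ)=p$, which contradicts the choice of $s$. Hence
$s\le r_0$. Appending zero columns to $\hZ$ gives $p_r=p$ for all $r\ge r_0$.

\section{Recovering the majorizer from the dual problem}
\label{app,recover}

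For every feasible $\bd$ and every $\bZ$, identity~\eqref{gap} gives
\begin{align}
    \tfrac12\|\bd-\bd_\bZ\|_\bW^2\le\sJ(\bd)-\sL(\bZ).
\end{align}
So every solution $\bd$ of~\eqref{primal} equals $\bd_\bZ$ for every $\bZ$ with
$\sL(\bZ)=p$. Both exist by Appendix~\ref{app,duality}, which proves uniqueness
and the recovery formula. If instead $p_r<p$, then~\eqref{ray} gives
$\sJ(\bd_\bZ)=\sL(\bZ)<p$ at every local maximizer with $r$ columns, so
$\bd_\bZ$ is infeasible.

\section{Scaling a local maximizer}
\label{app,scale}

Let $\bW$ be diagonal and let $\bZ\in\Complex^{N\times r}$ be a local
maximizer. We may no longer append the column $t\bv$, so we add it to an
existing column with a random phase. Choose $j\in\{1,\dots,r\}$ and a cube root
of unity $\omega$, uniformly and independently. Form $\bZ'$ by replacing
$\bz_j$ with $\bz_j+t\omega\bv$. Then
\begin{align}
    q_k(\bZ')=q_k([\bZ,\,t\bv])
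    +2t\operatorname{Re}\bigl(\omega\,\overline{[\bK\bz_j]_k}\,[\bK\bv]_k\bigr).
\end{align}
Because $\E\,\omega=\E\,\omega^2=0$, the last term has mean zero and variance
$(2t^2/r)\,q_k(\bZ)\,q_k(\bv)$. Likewise, the trace term of $\sL(\bZ')$ has
mean equal to the trace term of $\sL([\bZ,\,t\bv])$. Since
$\sJ(\bd_{\bZ'})=\frac12\sum_kq_k(\bZ')^2/W_{kk}$, we obtain
from~\eqref{append}
\begin{align}
    \E\,\sL(\bZ')
    &=\sL([\bZ,\,t\bv])-\frac{t^2}{r}\sum_k\frac{q_k(\bZ)\,q_k(\bv)}{W_{kk}}\\
    &=\sL(\bZ)+t^2\,\bv\tH\bigl(\bH-(1+1/r)\bM_\bZ\bigr)\bv-t^4\sJ(\bd_\bv).
\end{align}
For small $t$ the left side is at most $\sL(\bZ)$, so the coefficient of $t^2$
is nonpositive. As $\bv$ is arbitrary, $(1+1/r)\bM_\bZ\succeq\bH$. The norm
bound in~\eqref{scale} follows from $\sJ(\bd_\bZ)=\sL(\bZ)\le p$.

In the real case, take $\bv$ real and $\omega=\pm1$ with equal probability. The
variance doubles, so $1/r$ becomes $2/r$, and nothing else changes.

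\section{Size of the duality gap}
\label{app,round}

Let $\bW$ be diagonal, and let $\hZ\in\Complex^{N\times N}$ satisfy
$\sL(\hZ)=p$. By~\eqref{ray}, $\trace(\hZ\tH\bH\hZ)=2p$ and
$\sJ(\bd_{\hZ})=p$. Let the entries of $\bU\in\Complex^{N\times r}$ be
independent uniform cube roots of unity, so that $\E\,\bU\bU\tH=r\bI$. Each
$q_k(\hZ\bU)$ is a sum of $r$ independent terms. Every term has mean
$q_k(\hZ)$ and, by~\eqref{moment}, second moment at most $2q_k(\hZ)^2$. Hence
$\E\,q_k(\hZ\bU)^2\le r(r+1)\,q_k(\hZ)^2$, and
\begin{align}
    p_r\ge\E\,\sL\biggl(\frac{\hZ\bU}{\sqrt{r+1}}\biggr)
    \ge\frac{r}{r+1}\,2p-\frac{r(r+1)}{(r+1)^2}\,p
    =\frac{r}{r+1}\,p .
\end{align}
Together with weak duality, this gives $p_r\le p\le(1+1/r)\,p_r$.

\end{document}
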